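# Confounded Observational Data Can Give Honest Confidence Intervals Shorter Than Root-n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang and Ye (2021) showed that, without a small prior bound on its bias, an observational study can shorten the confidence interval from a randomized controlled trial (RCT) by at most a constant factor. Their model does not require the two studies to share a distribution of potential outcomes. We ask what happens when they do and the treatment effect is constant. An order-wise gain then becomes possible under unrestricted confounding, and it is the confounding that produces it. At a fixed distribution, the gain occurs exactly when an explicit information functional is infinite. When the hidden selection has roughness $s\in(0,1)$, the minimax length with $n_c$ trial units and $n_o\ge n_c$ observational units is

$$
n_c^{-1/(2s)}\ \vee\ \begin{cases}(n_cn_o)^{-1/(4s+1)},& s<1/4,\\ n_c^{-1/2}\,n_o^{-(1-s)/(2s+1)},& s>1/4,\end{cases}
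$$

although the trial alone cannot beat $n_c^{-1/2}$ and the observational study alone does not identify the effect. One interval has finite-sample coverage under every confounding mechanism and attains these rates for all $s$, up to a power of $\log\log n_c$. For $s>1/4$ we also find the sharp rate when the effect is only nearly constant.

*Keywords:* adaptive inference; causal inference; data fusion; minimax rates; unmeasured confounding.

## 1 Introduction

An RCT gives an unbiased but noisy estimate of a treatment effect, and a large observational study gives a precise estimate with unknown bias. Chen, Zhang and Ye (2021), henceforth CZY, determined how much can be gained by combining them. A point estimator can adapt to a small bias. A confidence interval (CI) cannot: if it is valid for all biases up to order $n_c^{-1/2}$, its length is of that order even when the true bias is zero.

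Later work has refined this picture for estimation (Oberst et al., 2022; Armstrong, Kline and Sun, 2025) and for inference under a bound on the bias (Lin, Bickel and Ding, 2026; Cui, Yang and Yang, 2026). The last paper also reviews a result that, with unrestricted confounding and unrestricted effects, observational data leave the trial's efficiency bound unchanged.

In the working model of CZY, treatment shifts the outcome, and the unmeasured confounder enters the outcomes of observational units only. If the two studies sample the same population, however, trial participants carry the confounder too. Subtracting the true effect from the treated observational outcomes must then reproduce the entire distribution of the trial's control arm. Confounding cuts that distribution into a treated and an untreated piece. The more jagged the cut, the more exactly the two pieces must be aligned to fit together again. We quantify this information.

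The restriction itself is familiar. It says that the study-and-arm label is an instrument independent of the structural error. Such independence is known to add information and to give valid sets by test inversion (Imbens and Rosenbaum, 2005; Poirier, 2017; Saengkyongam et al., 2022). To our knowledge, that literature covers identification, consistency and root-$n$ efficiency, and has no minimax theory beyond root-$n$. Faster rates are known in location estimation when the sampled density is irregular (Compton and Valiant, 2025; Wang and Gao, 2026). Here the potential outcomes may be exactly Gaussian.

We make three contributions.

1. We determine the optimal length at each fixed distribution, up to constants depending only on the level. With a regular outcome density, unconfounded data never give an order-wise gain, while confounded data can.
2. We derive the minimax length under rough confounding as a function of both sample sizes. Requiring coverage under all confounding mechanisms does not change this rate, so adaptation in the sense of CZY is possible.
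3. We show how effect heterogeneity erodes the gain. The threshold $n_c^{-1/2}$ of CZY reappears, now for the heterogeneity and no longer for the bias.

**Notations.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the level $\alpha\in(0,1/2)$ and on class parameters, but not on sample sizes. The Fourier transform is $\mathcal Fg(\xi)=\int g(y)e^{-i\xi y}dy$, and $\varphi$ is the standard normal density. The Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$ dominates total variation (TV), and its square is subadditive over products.

## 2 Set-up

### 2.1 Model and Criterion

Let $P$ be the law of $(Y(0),Y(1),A)$, where $A\in\{0,1\}$ is the treatment a unit would receive outside the trial. Assume that $U=Y(0)$ has a density $f$ and a finite mean. The estimand is $\beta^\star=\mathbb E[Y(1)-Y(0)]$.

The observational data are $n_o$ copies of $(A,Y)$, where $Y=Y(A)$. The RCT has $n_c=2n\le n_o$ units. It yields $n$ copies $Y_i^0$ of $Y(0)$ and $n$ copies $Y_i^1$ of $Y(1)$. All units are independent. Covariates are left implicit, and $Y$ may be a residual from any fixed regression function.

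Define

$$
\mathcal P_\eta=\{P:\ |Y(1)-Y(0)-\beta^\star|\le\eta\text{ almost surely}\}.
$$

Until Section 4.3 we work with the constant-effect model $\mathcal P_0$. The hidden propensity score $\pi_o(u)=\mathbb P(A=1\mid U=u)$ is arbitrary, and so is the confounding bias. Put

$$
q_1=\pi_of,\qquad q_0=(1-\pi_o)f,\qquad g=q_1(\cdot-\beta^\star).
$$

Thus $g$ is the sub-density of the treated observational outcomes.

The observational data alone do not identify $\beta^\star$. Given $P=(\beta^\star,q_0,q_1)$, every law

$$
P^t=(\beta^\star+t,\ q_0,\ q_1(\cdot+t))\tag{1}
$$

generates the same observational distribution.

A CI is *valid over* $\mathcal B$ if it covers $\beta^\star$ with probability at least $1-\alpha$ under every $P\in\mathcal B$. As in Cai and Low (2004) and CZY, for $\mathcal A\subseteq\mathcal B$ let

$$
\mathsf{Len}^\star(\mathcal A,\mathcal B)=\inf_{\mathsf{CI}\text{ valid over }\mathcal B}\ \sup_{P\in\mathcal A}\mathbb E_P\,\mathsf{Len}(\mathsf{CI}).
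$$

### 2.2 An Anchor and a Family of Valid Tests

We start from the RCT-only sign interval. Let $Z_i=Y_i^1-Y_i^0$ and $k=\lfloor n/2-\sqrt{n\log(4/\alpha)/2}\rfloor$. Set $\mathsf{CI}_c=[Z_{(k)},Z_{(n+1-k)}]$, or $\mathbb R$ if $k<1$. By Hoeffding's inequality, it misses $\beta^\star$ with probability at most $\alpha/2$.

Next, pair the RCT controls with the first $n$ observational units. Reserve the other $N=n_o-n\ge n$ units as a *training sample*. For a candidate effect $b$ and a function $w$, define

$$
D_i(b)=w(Y_i^0+b)-w\big(Y_i+b(1-A_i)\big),
$$

$$
T_w(b)=\frac1n\sum_{i\le n}D_i(b),\qquad S_w(b)=\Big(\frac1n\sum_{i\le n}D_i(b)^2\Big)^{1/2}.
$$

We say that $b$ *passes* $(w,\lambda)$ if $\sqrt n\,|T_w(b)|\le\lambda S_w(b)$.

At $b=\beta^\star$ the two arguments of $w$ are independent copies of $Y(1)$, so the $D_i$ are independent and symmetric. Condition on the $|D_i|$ and apply Hoeffding's inequality. For any $w$ independent of the pairs, this gives

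$$
\mathbb P\{\beta^\star\text{ fails }(w,\lambda)\}\le2e^{-\lambda^2/2}\qquad\text{for all }P\in\mathcal P_0.\tag{2}
$$

This use of symmetry is classical (Efron, 1969). Learning $w$ on a separate sample follows the idea of witness tests (Kübler et al., 2022).

## 3 When Does Integration Help?

By analogy with Huber's (1964) variational form of the Fisher information $I(f)$, define

$$
J=J_0+J_1\in(0,\infty],\qquad J_a=\sup_{\phi\in C_c^1}\frac{(\int\phi'q_a)^2}{\int\phi^2f},
$$

with $0/0=0$.

Fix smooth compactly supported functions $\phi_1,\phi_2,\dots$ that are dense in $C_c^1$ for the norm $\|\phi\|_\infty+\|\phi'\|_\infty$. By inserting zero functions, arrange that $\phi_m,\phi_m',\phi_m''$ are bounded by $m$. With $L=\lceil\log n_c\rceil$, let $\hat\phi$ maximize

$$
\frac{\big|N^{-1}\sum_{\rm training}A_j\phi'(Y_j)\big|}{\big\{n^{-1}\sum_i\phi(Y_i^1)^2+1/L\big\}^{1/2}}\quad\text{over }\phi\in\{\phi_1,\dots,\phi_L\}.\tag{3}
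$$

Apply the test $(\hat\phi,\lambda)$ with $\lambda^2=2\log(8/\alpha)$. Also apply its mirror image, in which the treatment labels are exchanged and $b$ becomes $-b$. Let $\mathsf{CI}_{\rm dict}$ be the convex hull of the points of $\mathsf{CI}_c$ that pass both. By (2), it is valid over $\mathcal P_0$ at all sample sizes.

**Theorem 1 (Optimal Length at a Fixed Distribution).** *There are $c,C>0$ depending only on $\alpha$ such that, for every $P\in\mathcal P_0$ and any $n_o\ge n_c$,*

$$
\mathsf{Len}^\star(\{P\},\mathcal P_0)\ge\frac c{\sqrt{n_cJ}},\qquad\limsup_{n_c\to\infty}\sqrt{n_c}\ \mathbb E_P\,\mathsf{Len}(\mathsf{CI}_{\rm dict})\le\frac C{\sqrt J}.
$$

*In particular, expected length $o(n_c^{-1/2})$ is attainable if and only if $J=\infty$.*

*Proof.* See Appendix A.2.

To interpret $J$, suppose that $f>0$ and that $f$ and $\pi_o$ are locally absolutely continuous. Then $J_a=\int(q_a')^2/f$. The linear map from $(f'/f,\pi_o')$ to $(q_1'/f,q_0'/f)$ and its inverse both have squared Frobenius norm at most 3. Hence, within a factor of 3,

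$$
J\asymp I(f)+\mathbb E[\pi_o'(U)^2].
$$

An RCT-only interval has length $\gtrsim\{n_cI(f)\}^{-1/2}$, so the second term measures what the observational study adds. It vanishes exactly when there is no confounding.

The theorem also identifies cases in which the conclusion of CZY persists. Suppose that $U=U_0+\sigma Z$, with $Z$ standard normal and independent of $(U_0,A)$. Stein's identity and Cauchy–Schwarz give $J\le\sigma^{-2}$, so for fixed $\sigma$ the rate stays at $n_c^{-1/2}$.

## 4 Minimax Rates and Adaptivity

### 4.1 An Oracle Interval and a Matching Lower Bound

We now quantify the gain when $J=\infty$. Let

$$
R_g(k)=\int_{-k}^k\xi^2|\mathcal Fg(\xi)|^2d\xi.
$$

For $s\in(0,1)$ and constants $\kappa,B>0$, define

$$
\mathcal R_s=\big\{P\in\mathcal P_0:\ \|f\|_\infty\le B,\ \ \mathbb E|U|\le B,\ \ R_g(k)\ge\kappa k^{2-2s}\text{ for all }k\ge1\big\}.
$$

The last condition says that $g$ has no more than $s$ derivatives, at any scale. It resembles the self-similarity conditions of Giné and Nickl (2010), but we need it only for length and never for coverage.

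For example, suppose that $q_1$ has bounded variation and at least one jump, as under threshold selection. Wiener's theorem on the atoms of a measure gives $R_g(k)\asymp k$, so the condition holds with $s=1/2$ for some $\kappa$.

Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Define

$$
K(x)=\frac1{2\pi}\int\xi\chi(\xi)\sin(\xi x)\,d\xi,\qquad\hat w_h(y)=\frac1{Nh}\sum_{\rm training}A_jK\Big(\frac{y-Y_j}h\Big).
$$

For an integer $j_0\ge0$, put $\lambda_j^2=2\log\{12(1+|j-j_0|)^2/\alpha\}$. The *multiscale interval* $\mathsf{CI}_{j_0}$ is the convex hull of

$$
\{b\in\mathsf{CI}_c:\ b\text{ passes }(\hat w_{2^{-j}},\lambda_j)\text{ for every }j\ge0\}.
$$

Since $\sum_j2e^{-\lambda_j^2/2}\le\alpha/2$, it is valid over $\mathcal P_0$ for every $j_0$ and all sample sizes. Write

$$
r_s(n_c,n_o)=n_c^{-1/(2s)}\vee\begin{cases}(n_cn_o)^{-1/(4s+1)},&s\le1/4,\\ n_c^{-1/2}n_o^{-(1-s)/(2s+1)},&s>1/4.\end{cases}
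$$

Theorems 2–5 hold for all sufficiently large $n_c$, uniformly in $n_o\ge n_c$.

**Theorem 2 (Performance of the Oracle Interval).** *For each $s\in(0,1)$, there is a choice of $j_0$ depending on $(s,\alpha,n_c,n_o)$ such that*

$$
\sup_{P\in\mathcal R_s}\mathbb E_P\,\mathsf{Len}(\mathsf{CI}_{j_0})\lesssim r_s(n_c,n_o).
$$

*Proof.* See Appendix A.3.

**Theorem 3 (Minimax Lower Bound).** *Let $B\ge2$ and let $\kappa$ be small enough, depending on $s$. For $s\ne1/4$,*

$$
\mathsf{Len}^\star(\mathcal R_s,\mathcal R_s)\gtrsim r_s(n_c,n_o).
$$

*For $s=1/4$, the same holds with $r_s/\log n_c$.*

*Proof.* See Appendix A.4.

For $s\ne1/4$, the two theorems give

$$
\mathsf{Len}^\star(\mathcal R_s,\mathcal P_0)\asymp\mathsf{Len}^\star(\mathcal R_s,\mathcal R_s)\asymp r_s=o(n_c^{-1/2}).
$$

The first equivalence is the adaptation property that fails in CZY. Neither sample gives this rate alone. The class $\mathcal R_s$ is closed under (1), and it contains laws whose RCT data form a Gaussian shift experiment.

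The rate has two phase transitions. Additional observational units stop helping at $n_o\asymp n_c^{1+1/(2s)}$. Below that size there is an elbow at $s=1/4$, as for quadratic functionals (Bickel and Ritov, 1988). The branch $s<1/4$ parallels the sample-size trade-off in likelihood-free testing (Gerber and Polyanskiy, 2024). For $s=1/2$, the rate improves from $n_c^{-3/4}$ at $n_o\asymp n_c$ to $n_c^{-1}$ at $n_o\gtrsim n_c^2$.

### 4.2 Adaptation to Unknown Roughness

The choice $j_0=0$ uses no knowledge of $s$, $\kappa$ or $B$.

**Theorem 4 (Performance of the Adaptive Interval).** *For every $s\in(0,1)$ and $\kappa,B>0$,*

$$
\sup_{P\in\mathcal R_s}\mathbb E_P\,\mathsf{Len}(\mathsf{CI}_0)\lesssim r_s\Big(\frac{n_c}{\log\log n_c},\,n_o\Big).
$$

*Proof.* See Appendix A.3.

### 4.3 How Constant Must the Effect Be?

To obtain validity over $\mathcal P_\eta$, widen $\mathsf{CI}_c$ by $\eta$ on each side. Also let $b$ pass a test if it passes after some perturbation of the $n$ paired observational outcomes, each by at most $\eta$.

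Replacing each treated outcome by $Y(0)+\beta^\star$ moves it by at most $\eta$ and produces a constant-effect sample. The enlarged interval is therefore valid over $\mathcal P_\eta$, and it attains the following rate.

**Theorem 5 (Minimax Length under Heterogeneity).** *Let $s\in(1/4,1)$, with $\kappa$ small enough and $B\ge2$. For $0\le\eta\le n_c^{-1/2}$,*

$$
\mathsf{Len}^\star(\mathcal R_s,\mathcal P_\eta)\asymp r_s(n_c,n_o)+n_c^{-1/2}\big(\eta\sqrt{n_c}\big)^{1-s}.
$$

*Proof.* See Appendices A.3 and A.5.

The left side is nondecreasing in $\eta$. Hence the order-wise gain survives if and only if $\eta=o(n_c^{-1/2})$.

## 5 Discussion

Under a shared population and a constant effect, confounding carries information that honest intervals can use. This information is invisible to methods that reduce each study to one effect estimate.

The conditions for an order-wise gain are strong. Theorems 1 and 5 show that rough selection and near-constancy of the effect are needed by any method. One use requires no separate homogeneity assumption: rejecting when the interval excludes zero is a valid test of the sharp null $Y(1)=Y(0)$.

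We have not closed the logarithmic gap at $s=1/4$, decided whether the iterated logarithm in Theorem 4 is necessary, or extended Theorem 5 to $s\le1/4$. The constants are not optimized, and we report no numerical study.

## Appendix A: Technical Proofs

### A.1 Two Preliminary Lemmas

**Lemma 1** (as in Cai and Guo, 2017). *Let $\mathbb P_0$ be a mixture of data laws from $\mathcal A$ with effect $\beta$, and $\mathbb P_1$ a mixture from $\mathcal B\supseteq\mathcal A$ with effect $\beta+t$. Then*

$$
\mathsf{Len}^\star(\mathcal A,\mathcal B)\ge|t|\{1-2\alpha-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}.
$$

*Proof.* Under $\mathbb P_0$, a valid CI contains both $\beta$ and $\beta+t$ with probability at least $1-2\alpha-\mathrm{TV}$. ∎

**Lemma 2.** *Let $P\in\mathcal P_0$ with $\mathbb E|U|\le B$, and let $d_c=\sup_{b\in\mathsf{CI}_c}|b-\beta^\star|$. For large $n$,*

$$
\mathbb E[(1+d_c)1\{d_c>n^{-1/4}\}]\lesssim e^{-c\sqrt n}.
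$$

*Proof.* The variable $Z_i-\beta^\star$ is the difference of two independent copies of $U$. For $x\le1$, partition $[-2B,2B]$ into $O(1/x)$ intervals of length at most $x$. Together they have probability at least $1/2$, so Cauchy–Schwarz gives $\mathbb P(|Z_i-\beta^\star|\le x)\gtrsim x$. Symmetry and Hoeffding's inequality then give $\mathbb P(d_c>n^{-1/4})\le2e^{-c\sqrt n}$.

The event $d_c>x$ forces at least $k\ge n/3$ of the $|Z_i-\beta^\star|$ to exceed $x$. For $x\ge16B$, its probability is thus at most $2^n(2B/x)^{n/3}=(16B/x)^{n/3}$. Hence $\mathbb Ed_c^2\lesssim1$, and Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Assume $J<\infty$. By the Riesz representation theorem, $q_a$ has distributional derivative $\psi_af$ with $\int\psi_a^2f\le J_a$. We may therefore take $q_0,q_1$ absolutely continuous. The function $\gamma=(|\psi_0|+|\psi_1|)\sqrt f$ satisfies $\|\gamma\|_2^2\le2J$ and $|q_a'|,|f'|\le\gamma\sqrt f$.

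For $t>0$, the control-arm density under $P^t$ is $f_t=q_0+q_1(\cdot+t)$. Put $G(y)=\int_y^{y+t}\gamma$. Differentiating $\sqrt{f+\epsilon}$ and letting $\epsilon\downarrow0$ shows that $\sqrt{f(x)}\le\sqrt{f(y)}+G(y)/2$ for $x\in[y,y+t]$. It follows that $|f_t-f|\le G(\sqrt f+G/2)$.

Treating $G\le\sqrt f$ and $G>\sqrt f$ separately, we get

$$
|\sqrt{f_t}-\sqrt f|\le\min\big\{|f_t-f|/\sqrt f,\ |f_t-f|^{1/2}\big\}\le\tfrac32G.
$$

Thus $H(f_t,f)\le\frac32t\sqrt{2J}$. The same argument applies to the treated arm, where $Y(1)-\beta^\star$ has density $q_0(\cdot-t)+q_1$. The observational laws coincide. Apply Lemma 1 with $t=c/\sqrt{n_cJ}$.

**Upper bound.** By symmetry, assume $J_1\ge J/2$, and fix $0<J'<J_1$. Let

$$
\mu(\phi)=\int\phi'g,\qquad\tau(\phi)^2=\mathbb E\phi(Y(1))^2+1/L.
$$

Then $\mathbb ET_\phi'(\beta^\star)=\mu(\phi)$ and $\mathbb ES_\phi(\beta^\star)^2\le2\tau(\phi)^2-2/L$.

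By Hoeffding's inequality, for large $n$ the following hold for all of $\phi_1,\dots,\phi_L$ with probability at least $1-e^{-n^{1/4}}$:

- the two averages in (3) and $T_\phi'(\beta^\star)$ are within $n^{-1/3}$ of their means;
- $S_\phi(\beta^\star)\le\sqrt2\,\tau(\phi)$.

On this event, density of the dictionary and $\tau\ge L^{-1/2}$ give $|\mu(\hat\phi)|\ge\sqrt{J'}\,\tau(\hat\phi)$ for large $n$. For $\phi=\hat\phi$ and $|t|\le n^{-1/4}$, we also have

$$
|T_\phi(\beta^\star+t)|\ge|t|\big(|\mu|-n^{-1/3}-L|t|\big)-|T_\phi(\beta^\star)|,\qquad S_\phi(\beta^\star+t)\le\sqrt2\,\tau+2L|t|.
$$

So, for large $n$, if $\beta^\star+t$ passes then

$$
\tfrac12\sqrt{J'}\,|t|\le|T_{\hat\phi}(\beta^\star)|/\tau(\hat\phi)+2\lambda/\sqrt n.
$$

Since $\hat\phi$ is independent of the pairs, the first term on the right has mean at most $\sqrt{2/n}$. By Lemma 2, the exceptional events contribute $o(n^{-1/2})$ to the expected length. Let $J'\uparrow J_1$. ∎

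### A.3 Proofs of Theorems 2 and 4 and the Upper Bound in Theorem 5

We analyze the interval of Section 4.3, which reduces to $\mathsf{CI}_{j_0}$ when $\eta=0$. Fix $P\in\mathcal R_s$ and $p>2\vee s^{-1}$. Define

$$
\rho(h)=n^{-1/2}h^{-s}+(nN)^{-1/2}h^{-2s-1/2}.
$$

**Lemma 3.** *Suppose that $\eta\sqrt n\le h\le1$ and $\rho(h)\le1$. There is a random variable $\Xi_h\ge0$ with $\mathbb E\Xi_h^p\lesssim1$ and the following property. If $\lambda\ge1$, $|t|\le h$ and $\beta^\star+t$ passes $(\hat w_h,\lambda)$, then $|t|\le\lambda h\rho(h)\Xi_h$.*

*Proof.* **Step 1: the signal.** Let

$$
Q=\frac1{2\pi}\int(h\xi)^2\chi(h\xi)|\mathcal Fg(\xi)|^2d\xi\ \ge\ \frac{\kappa h^{2s}}{2\pi},\qquad v=Q+\frac1{Nh}.
$$

The condition $\rho(h)\le1$ gives $nQ\gtrsim1$ and $nNh\ge1$.

Write $w=\mathbb E\hat w_h$, and let $T(t)=T_{\hat w_h}(\beta^\star+t)$ be the unperturbed statistic. The densities of the two arguments in $D_i(\beta^\star+t)$ differ by $g(\cdot-t)-g$. Hence

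$$
M(t):=\mathbb ET(t)=\int w\,\{g(\cdot-t)-g\}=\frac1{2\pi}\int h\xi\,\chi(h\xi)|\mathcal Fg(\xi)|^2\sin(\xi t)\,d\xi.
$$

Since $\sin x/x\ge0.45$ for $|x|\le2$,

$$
|M(t)|\ge0.45\,|t|\,Q/h\qquad\text{for }|t|\le h.\tag{4}
$$

**Step 2: moments of the witness.** For independent copies $X_i$ of a variable $X$, Rosenthal's inequalities bound the $p$th moments of both

$$
m^{-1/2}\sum_{i\le m}(X_i-\mathbb EX)\qquad\text{and}\qquad\Big(m^{-1}\sum_{i\le m}X_i^2\Big)^{1/2}\tag{5}
$$

by $C_p\{(\mathbb EX^2)^{p/2}+m^{1-p/2}\mathbb E|X|^p\}$. Suppose that $m\ge n$ and $|X|\le|\psi(V)|$, where $V$ has density at most $B$. The bound is then $\lesssim[\psi]^p$, where

$$
[\psi]=\|\psi\|_2+n^{1/p-1/2}\|\psi\|_p.
$$

For $k=0,1,2$, let $\psi_k=h^k\hat w_h^{(k)}$ and $\bar\psi_k=\mathbb E\psi_k$. We claim that

$$
[\bar\psi_k]\lesssim\sqrt Q,\qquad\mathbb E[\psi_k]^p\lesssim v^{p/2}.\tag{6}
$$

Plancherel's identity gives $\|\bar\psi_k\|_2^2\le4^kQ$, and $\|\bar\psi_k\|_\infty\le B\|K^{(k)}\|_1$. So $n^{1-p/2}\|\bar\psi_k\|_p^p\lesssim n^{1-p/2}Q\lesssim Q^{p/2}$. This proves the first bound.

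The function $\zeta=\psi_k-\bar\psi_k$ is an average of $N$ independent centered functions of $L^2$ norm $O(h^{-1/2})$. Thus $\mathbb E\|\zeta\|_2^2\lesssim(Nh)^{-1}$, and the bounded differences inequality gives $\mathbb E\|\zeta\|_2^p\lesssim(Nh)^{-p/2}$.

Next put $m_r(y)=\int|h^{-1}K^{(k)}((y-x)/h)|^rg(x)dx$. Then $\int m_r\lesssim h^{1-r}$ and $\|m_2\|_\infty\lesssim h^{-1}$. Applying Rosenthal's inequality at each $y$ and integrating gives

$$
\mathbb E\|\zeta\|_p^p\lesssim(Nh)^{-p/2}+(Nh)^{1-p}.
$$

Because $nNh\ge1$, this is $O((Nh)^{-p/2})$ after multiplication by $n^{1-p/2}$. This proves (6).

**Step 3: uniform fluctuations.** Given the training sample, $T(0)$ and $hT'(t)$ are differences of averages covered by (5), with $\psi_0$ and $\psi_1$ respectively. By (6), they deviate from their conditional means by $O(\sqrt{v/n})$ in $L^p$.

The conditional mean of $T(0)$ is zero. Since $K'$ is even, the conditional mean of $hT'(t)$ is

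$$
\int\psi_1(y+t)g(y)\,dy=\frac1N\sum_{\rm training}A_j\bar\psi_1(Y_j-t).
$$

By (5) and (6), this deviates from $hM'(t)$ by $O(\sqrt{Q/N})$ in $L^p$. Minkowski's inequality now shows that

$$
F:=\sup_{|t|\le h}|T(t)-M(t)|\le|T(0)|+\int_{-h}^h|T'-M'|
$$

has $L^p$ norm $O(\sqrt{v/n})$.

**Step 4: the normalizer.** Let $V_1,\dots,V_{2n}$ be the arguments of the witness at $b=\beta^\star$. They are independent copies of $Y(1)$. For $k=0,1$, define

$$
\Gamma_k^2=\frac1n\sum_{i\le2n}\ \sup_{|x|\le2h}\psi_k(V_i+x)^2.
$$

We have

$$
\sup_{|x|\le2h}|\psi_k(V_i+x)|\le|\psi_k(V_i)|+h^{-1}\int_{-2h}^{2h}|\psi_{k+1}(V_i+x)|\,dx.
$$

Minkowski's inequality, (5) and (6) therefore give $\mathbb E\Gamma_k^p\lesssim v^{p/2}$.

For $|t|\le h$ and any permitted perturbation, the normalizer $S$ is at most $2\Gamma_0$. The perturbation changes $T(t)$ by at most $(\eta/h)\Gamma_1\le\Gamma_1/\sqrt n$. By (4), passing implies

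$$
0.45\,|t|\,Q/h\le F+(\Gamma_1+2\lambda\Gamma_0)/\sqrt n.
$$

Since $\sqrt{v/n}\,/Q\lesssim\rho(h)$, the lemma follows. ∎

**Combining the scales.** Let $h=2^{-\ell}\in[\eta\sqrt n,1]$ satisfy $\lambda_\ell\rho(h)\le1$. We show that

$$
\mathbb E\,\mathsf{Len}\lesssim\lambda_\ell\,h\rho(h).\tag{7}
$$

The right side is at least a fixed negative power of $n$, because $h\ge n^{-1/(2s)}$. By Lemma 2, we may therefore assume that every retained point $\beta^\star+t$ has $|t|\le1$.

Retained points with $|t|\le h$ are handled by Lemma 3. A retained point with $2^{i-1}h<|t|\le2^ih$, where $1\le i\le\ell$, forces

$$
\lambda_{\ell-i}\,\rho(2^ih)\,\Xi_{2^ih}>1/2.
$$

We have $\lambda_{\ell-i}\le(1+i)\lambda_\ell$ and $\rho(2^ih)\le2^{-is}\rho(h)$. By Markov's inequality and $ps>1$, these points contribute at most

$$
C\sum_{i\ge1}2^ih\big\{(1+i)2^{-is}\lambda_\ell\rho(h)\big\}^p\lesssim\lambda_\ell\,h\rho(h).
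$$

This proves (7).

**Finishing the proofs.** Put

$$
h_*=n^{-1/(2s)}\vee\begin{cases}(nN)^{-1/(4s+1)},&s\le1/4,\\ N^{-1/(2s+1)},&s>1/4.\end{cases}
$$

Then $\rho(h_*)\le2$ and $h_*\rho(h_*)\lesssim r_s$.

For Theorem 2, take $\ell=j_0$, so that $\lambda_\ell$ is a constant. Choose $2^{-j_0}\asymp h_*$ large enough that $\lambda_\ell\rho(2^{-j_0})\le1$, and apply (7).

For Theorem 4, we have $\lambda_\ell^2\le\Lambda:=C\log\log n$ whenever $2^{-\ell}\ge n^{-1/(2s)}$. The function $\sqrt\Lambda\,\rho$ is $\rho$ with $n$ replaced by $n/\Lambda$. Choose $h$ as before with this replacement.

For Theorem 5, we have $s>1/4$, so $\rho(h)\le2n^{-1/2}h^{-s}$ for $h\ge h_*$. Apply (7) with an admissible $h=2^{-j_0}\asymp h_*\vee\eta\sqrt n$. ∎

### A.4 Proof of Theorem 3

We build a random propensity score that is rough at every scale, and whose fine details the observational sample cannot learn.

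**The prior.** Let $t=2^{-\ell}$. For $0\le j\le\ell$, define

$$
\gamma_j=2^{j(1-s)}\wedge\sqrt{n_o}\,2^{j(1/2-2s)},\qquad\Sigma=\sum_{j\le\ell}\gamma_j\ge1,
$$

$$
u_j=2^{-js}+\gamma_j/\Sigma,\qquad m_j=\lceil2^ju_j\rceil,\qquad a_j=\delta\,2^{j(1/2-s)}m_j^{-1/2}.
$$

Here $\delta\le1$ is a small constant depending on $s$. Then $a_j^2\le\delta^22^{-2js}/u_j\le\delta^2$ and $\sum_jm_j2^{-j}\lesssim1$.

For each level $j$, choose $m_j$ cells $[x_\nu-2^{-j},x_\nu+2^{1-j})$. All cells can be taken disjoint and inside an interval $[0,C_s]$. Let

$$
\Psi_j(x)=\sin(2\pi x)1_{[0,2]}(x)\quad(j<\ell),\qquad\Psi_\ell(x)=\sum_{i\ge0}2^{-is}\sin(2\pi2^ix)\,1_{[0,2]}(x).
$$

The first function is Lipschitz on $\mathbb R$, and the second is $s$-Hölder.

For a cell $\nu$ of level $j$, put $\psi_\nu(x)=a_j\Psi_j(2^j(x-x_\nu))$. With independent uniform signs $\epsilon_\nu$, let $z=\sum_\nu\epsilon_\nu\psi_\nu$. Choose $\delta$ so that $|z|\le\varphi/4$. Define

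$$
P_\epsilon=(0,\ \varphi/2-z,\ \varphi/2+z),
$$

and let $P_\epsilon^t$ be its transform (1).

**Step 1: both laws belong to $\mathcal R_s$.** The conditions involving $B$ hold with $B=2$. Both laws have $g=\varphi/2+z$. Let $\omega(u)=\|z(\cdot+u)-z\|_2$.

A level $j<\ell$ contributes $O(2^{-js}(1\wedge2^ju))$ to $\omega(u)$. Level $\ell$ contributes $O(2^{-\ell s}(1\wedge2^\ell u)^s)$. Summing gives $\omega(u)\lesssim u^s$.

For the reverse bound, let $0<u\le1/2$. Choose $i$ with $2^iu\in(1/4,1/2]$, and put $j=i\wedge\ell$. Integrate only over the intervals $[x_\nu,x_\nu+2^{-j}]$ of level $j$. Orthogonality of distinct frequencies gives

$$
\omega(u)^2\ge m_ja_j^22^{-j}\cdot2\cdot4^{-(i-j)s}\sin^2(\pi2^iu)\ge\delta^2u^{2s}.
$$

Now $\pi\,\omega(u)^2=\int(1-\cos\xi u)|\mathcal Fz(\xi)|^2d\xi$. Averaging the upper bound over $u\in(0,1/k)$ gives $\int_{|\xi|>k}|\mathcal Fz|^2\lesssim k^{-2s}$. Consequently,

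$$
u^{2s}\lesssim u^2R_z(k)+k^{-2s}\qquad(0<u\le1/2).
$$

Taking $u=M/k$ with $M$ a large constant gives $R_z(k)\gtrsim k^{2-2s}$ for $k\ge2M$. Since $R_\varphi$ is bounded, $R_g(k)\gtrsim k^{2-2s}$ for all $k$ above a constant.

For the remaining $k\ge1$, use $|\mathcal Fg|\ge e^{-1/2}/2-1/4>0$ on $[-1,1]$. All constants depend only on $s$.

**Step 2: the mixtures are close.** Let $\mathbb P_0$ and $\mathbb P_1$ be the data laws under $P_\epsilon$ and $P_\epsilon^t$, averaged over $\epsilon$. The joint law of $\epsilon$ and the observational sample is the same in both.

Under $\mathbb P_0$, the RCT outcomes are standard normal and independent of the observational sample. Under $\mathbb P_1$, given $\epsilon$, the $n_c$ variables $Y_i^0$ and $Y_i^1-t$ have density

$$
\bar f+\sum_\nu\epsilon_\nu d_\nu,\qquad\bar f=\tfrac12\{\varphi+\varphi(\cdot+t)\},\qquad d_\nu=\psi_\nu(\cdot+t)-\psi_\nu.
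$$

Let $\bar{\mathbb P}$ be obtained by replacing this density with $\bar f$. Then $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\lesssim t\sqrt{n_c}$.

Each $d_\nu$ integrates to zero and is supported in its own cell. For a cell of level $j$,

$$
\theta_\nu:=n_c\int d_\nu^2/\bar f\lesssim n_ca_j^22^{-j}(2^jt)^2.
$$

Let $\epsilon,\epsilon'$ be independent draws from the posterior given the observational sample. Then

$$
1+\chi^2(\mathbb P_1\|\bar{\mathbb P})=\mathbb E\Big(1+\frac1{n_c}\sum_\nu\theta_\nu\epsilon_\nu\epsilon_\nu'\Big)^{n_c}\le\mathbb E\exp\Big(\sum_\nu\theta_\nu\epsilon_\nu\epsilon_\nu'\Big).
$$

The inequality holds because the base of the power is the integral of a nonnegative function.

The observational outcomes have density $\varphi$ for every $\epsilon$, and $\mathbb P(A=1\mid Y,\epsilon)=1/2+z(Y)/\varphi(Y)$. The posterior therefore factorizes over cells. With $\mu_\nu$ the posterior mean of $\epsilon_\nu$, the last expectation equals

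$$
\mathbb E\prod_\nu(\cosh\theta_\nu+\mu_\nu^2\sinh\theta_\nu).\tag{8}
$$

Condition on the observational outcomes, and let $N_\nu$ count those in cell $\nu$. The $\mu_\nu$ are then independent. Let $p_\pm$ be the conditional laws of the treatments in that cell under $\epsilon_\nu=\pm1$. We have

$$
\mathbb E[\mu_\nu^2\mid\text{outcomes}]=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-)\lesssim a_j^2N_\nu.
$$

Put $y_j=n_o2^{-j}a_j^2$. If $y_j>1$, bound the factor in (8) by $e^{\theta_\nu}$. If $y_j\le1$, then $\theta_\nu\lesssim y_j\le1$ because $n_c\le n_o$, and the conditional mean of the factor is at most

$$
\exp(\theta_\nu^2/2+Ca_j^2\theta_\nu N_\nu).
$$

The counts are multinomial with cell probabilities $p_\nu\lesssim2^{-j}$. For bounded $c_\nu\ge0$, this gives $\mathbb E\exp(\sum c_\nu N_\nu)\le\exp(Cn_o\sum p_\nu c_\nu)$. Combining these bounds with $y_j\le n_o2^{-j(2s+1)}/u_j$ and $\gamma_j/\Sigma\le u_j\le2$, we obtain

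$$
\log(1+\chi^2)\lesssim n_ct^2\sum_j2^{j(2-2s)}(1\wedge y_j)\lesssim n_ct^2\sum_j\frac{\gamma_j^2}{u_j}\le n_ct^2\Sigma^2.
$$

**Finishing the proof.** By Lemma 1, $\mathsf{Len}^\star(\mathcal R_s,\mathcal R_s)\gtrsim t$ whenever $t\sqrt{n_c}\,\Sigma$ is below a small constant. Summing geometric series gives $\Sigma\lesssim t^{s-1}$ for every $s$, and also

$$
\Sigma\lesssim\begin{cases}\sqrt{n_o}\,t^{2s-1/2},&s<1/4,\\ \sqrt{n_o}\,(\ell+1),&s=1/4,\\ n_o^{(1-s)/(2s+1)},&s>1/4.\end{cases}
$$

For $s\ne1/4$, take $t$ to be a small multiple of $r_s$, rounded down to a power of two. Use the bound on $\Sigma$ that corresponds to the larger term of $r_s$. For $s=1/4$, take a small multiple of $r_s/\log n_c$, and note that $\ell\lesssim\log n_c$ because $r_s\ge n_c^{-2}$. ∎

### A.5 Proof of the Lower Bound in Theorem 5

Theorem 3 gives the term $r_s$. For the other term, let $\eta>0$ and choose $i\ge0$ with $2^{-i}\le\eta\sqrt{n_c}<2^{1-i}$.

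Take $z(x)=\delta\sum_{k\ge0}2^{-ks}\sin(2\pi2^kx)1_{[0,2]}(x)$, with $\delta$ small, and put $q_1=\varphi/2+z$ and $q_0=\varphi/2-z$. Step 1 of Appendix A.4, applied to a single cell, shows that $P=(0,q_0,q_1)\in\mathcal R_s$.

Split $z=z_-+z_+$ into the terms with $k\le i$ and $k>i$. Both parts integrate to zero, and

$$
\|z_-'\|_\infty\lesssim2^{i(1-s)},\qquad\|z_+\|_\infty\lesssim2^{-is}.
$$

For $0<t\le1$, define an alternative law as follows.

- On $\{A=1\}$, give $Y(1)$ the sub-density $q_1$, and give $Y(0)+t$ the sub-density $\tilde q_1=\varphi/2+z_-+z_+(\cdot-t)$.
- On $\{A=0\}$, give $Y(0)$ the sub-density $q_0$, and give $Y(1)-t$ the sub-density $\tilde q_0=\varphi/2-z_--z_+(\cdot+t)$.

Couple the two variables monotonically within each group.

Since $\int z_+=0$, the functions $q_a$ and $\tilde q_a$ have the same mass and first moment. The average effect is therefore $t$. For small $\delta$, both functions are bounded below on $[-1,3]$. Their distribution functions agree outside this interval and differ by at most $t\|z_+\|_\infty$ inside it. Hence

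$$
|Y(1)-Y(0)-t|\lesssim t2^{-is}.
$$

The observational law is the same as under $P$. In the RCT, $z_+$ cancels. The control density is

$$
\tfrac12\{\varphi+\varphi(\cdot+t)\}+z_-(\cdot+t)-z_-,
$$

and the treated density is its translate by $t$. Both are within Hellinger distance $O(t2^{i(1-s)})$ of $\varphi$.

Take $t=c\,n_c^{-1/2}2^{-i(1-s)}$ with $c$ small. The heterogeneity is then at most $n_c^{-1/2}2^{-i}\le\eta$, so the alternative lies in $\mathcal P_\eta$. The two data laws are within $O(c)$ in total variation. Lemma 1 gives

$$
\mathsf{Len}^\star(\mathcal R_s,\mathcal P_\eta)\gtrsim t\asymp n_c^{-1/2}(\eta\sqrt{n_c})^{1-s}.\qquad∎
$$
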